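# An Interior Point Algorithm for an Extended SDP Problem with Bit Complexity Nearly Linear in the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex quadratic semi-definite programming (QSDP) with matrices of order $n$ can be solved in $O(\sqrt n\log(1/\epsilon))$ interior point iterations. The iterates may need of order $\log(1/\epsilon)$ digits, so this gives at best a running time quadratic in $\log(1/\epsilon)$. We remove the square. For integer data, linearly independent constraints and a rational starting point near the central path, we give a deterministic algorithm with the same iteration bound whose iterations use numbers of only $(\log n)^{O(1)}$ bits. It returns an exactly feasible rational point with duality gap below $\epsilon$ in a total of $O(n^{\vartheta+\zeta}L\log^2L)$ bit operations, for any fixed $\zeta>0$. Here $L$ is $\log(1/\epsilon)$ plus a measure of the input length, and $\vartheta$ is a matrix multiplication exponent, equal to $9/2$ by the most recent bounds. Under the Slater condition no starting point is needed, if the logarithm of a condition number of a Slater point is added to $L$.

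**key words:** quadratic semi-definite programming, interior point method, bit complexity, recursive scaling.

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n\ge2$, with inner product $\langle X,S\rangle=tr(XS)$ and dimension $N=n(n+1)/2$. Nie and Yuan [18] studied the following extension of semi-definite programming (SDP), together with its dual:

$$(QSDP)\qquad \min\ \langle C,X\rangle+\tfrac12\langle\varphi(X),X\rangle\quad s.t.\quad \mathcal AX=b,\quad X\succeq0, \tag{1.1}$$

$$(QSDD)\qquad \max\ b^Ty-\tfrac12\langle\varphi(X),X\rangle\quad s.t.\quad \mathcal A^*y+S=C+\varphi(X),\quad S\succeq0. \tag{1.2}$$

Here $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$. We allow $\varphi$ to be any self-adjoint positive semi-definite operator on $\mathcal S^n$. The objective in [18] corresponds to $\varphi(X)=\frac12\sum_{i=1}^\ell(H_iXW_i+W_iXH_i)$ with $H_i,W_i\succeq0$. A triple $(X,y,S)$ is *strictly feasible* if it satisfies both systems of equations and $X,S\succ0$. Its duality gap is $\langle X,S\rangle$.

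**Assumption 1.1** *The matrices $A_i$ are linearly independent, and a strictly feasible triple exists. The entries of $A_i$, $b$, $C$ and of the $N\times N$ matrix of $\varphi$ are given as integers of absolute value at most $2^\tau$.*

The main theorem of [18] says that a potential reduction method, started at a central point $(X^\circ,y^\circ,S^\circ)$, brings the gap below $\epsilon$ in $O(\sqrt n\log(\langle X^\circ,S^\circ\rangle/\epsilon))$ iterations. Each iteration solves a linear system of order about $n^2$ in exact real arithmetic. For related methods, see [13] and [26].

The iterates of such a method cannot stay short. For example, minimize $-2X_{12}$ subject to $X_{11}=1$, $X_{22}=2$, $X\succeq0$. If the gap is below $\epsilon\le1$ and $X_{12}=u/v$ with integers $u,v$, then

$$\frac1{3v^2}\le\sqrt2-\frac uv<\frac\epsilon2 . \tag{1.3}$$

So a rational point with gap $2^{-j}$ needs $j/2-O(1)$ bits. Merely writing down one iterate for each $j\le\log(1/\epsilon)$ takes $\Omega(\log^2(1/\epsilon))$ bit operations.

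Later work has greatly improved the dependence on the dimensions. For linear SDP, Huang, Jiang, Song, Tao and Zhang [9], building on [10], reach about $n^{2\omega}+n^{4.5}$ arithmetic operations per digit of accuracy, where $\omega$ is the exponent of matrix multiplication. Song and Zhang reduce the number of iterations to $\tilde O(\sqrt m)$ [24] and obtain smaller operation counts when $m$ is well below $n^2$ [25]. These results count operations on real numbers. In the bit model, polynomial time is known for the ellipsoid method [7] and for an interior point method [11], both with a working precision that grows at least linearly in $\log(1/\epsilon)$.

Other work concerns the dependence on $\epsilon$. Superlinear convergence (see [16] and its references) saves iterations asymptotically. Algorithms from real algebraic geometry need only $O(\log\log(1/\epsilon))$ arithmetic operations, but with a factor exponential in the dimension [22]. Iterative refinement [6], [17] is the closest in aim to this paper, since it seeks high accuracy from repeated solves of low accuracy. We know of no earlier worst-case bit complexity bound, for QSDP or for linear SDP, that is polynomial in the dimensions and nearly linear in $\log(1/\epsilon)$.

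We prove such a bound. Let $\epsilon\le1/2$ be a power of two, and let $\omega'$ be the exponent of multiplying a $k^2\times k^2$ matrix by a $k^2\times k$ matrix. Put

$$L=(m+n)(\tau+\log n)+\log(1/\epsilon),\qquad \vartheta=\max\{2\omega,\ \omega'+\tfrac12\}. \tag{1.4}$$

Suppose that Assumption 1.1 holds and that a $\tau$-bit starting point near the central path is given. Our algorithm keeps the iteration bound of [18], carries out the iterations on numbers of $(\log n)^{O(1)}$ bits, and uses in total

$$O(n^{\vartheta+\zeta}L\log^2L) \tag{1.5}$$

bit operations, for any fixed $\zeta>0$ (Theorem 3.4). Without a starting point, (1.5) holds with $L+\log\kappa$ in place of $L$, where some strictly feasible $X,S$ have their eigenvalues in $[1/\kappa,\kappa]$ (Theorem 3.5).

By (1.3), the dependence on $\epsilon$ is optimal up to the factor $\log^2L$. The bounds in [1] give $\vartheta<4.75$. The bound $\omega\le9/4$ of [20] and the value $\omega'=4$ quoted in [25, Section 1.1] give $\vartheta=9/2$. Our proofs do not depend on these values. With either set of bounds, (1.5) is within a factor $n^\zeta\log L$ of the known cost of *one* product of two $N\times N$ matrices with $L$-bit entries. The method of [18] solves a system of about that order in every iteration.

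The main idea is that, after scaling at a nearly central point, the next $h$ digits of progress depend only on the leading $O(h\log n)$ bits of the scaled data. This progress can be recorded in one $n\times n$ matrix, and successive records are combined by multiplication. We can therefore use the divide-and-conquer scheme of the Lehmer–Knuth–Schönhage algorithm for continued fractions [23], which has also been used for lattice reduction [19]. Representing an iterate by a scaling alone is an idea used by Permenter [21]. The low rank updates in Section 4 follow [9] and [10], with the binary schedule of [14]. The bit complexity of such updates in linear programming is studied in [5].

Section 2 puts the optimality conditions in a normal form that can be truncated. Section 3 gives the algorithm and the main theorems. Section 4 carries out the iterations in low precision.

## 2 Optimal conditions and their truncation

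We write $\|\cdot\|$ for the Frobenius norm of a matrix or a pair of matrices, $\|\cdot\|_2$ for the operator norm, and $\mathcal I$ for the identity operator. Operators on $\mathcal S^n$ are stored in the coordinates $X_{ij}$, $i\ge j$. A dyadic number *has $O(p)$ bits* if it is a multiple of $2^{-O(p)}$ and has absolute value $2^{O(p)}$. The number $\zeta>0$ is fixed but arbitrarily small. Constants may depend on it, and powers of $\log n$ are absorbed in $n^\zeta$.

A *monotone set* is an affine subspace $\mathcal M\subset\mathcal S^n\times\mathcal S^n$ of dimension $N$ such that $\langle dX,dS\rangle\ge0$ for every difference $(dX,dS)$ of two of its points. Equivalently,

$$\langle X,S'\rangle+\langle X',S\rangle\le\langle X,S\rangle+\langle X',S'\rangle\qquad\forall\,(X,S),(X',S')\in\mathcal M. \tag{2.1}$$

The pairs $(X,S)$ that satisfy the equations in (1.1)–(1.2) for some $y$ form a monotone set $\mathcal M_0$, because $\langle dX,dS\rangle=\langle dX,\varphi(dX)\rangle$. If a QSDP with independent constraints has a strictly feasible triple, then this set contains a pair $X^\star,S^\star\succeq0$ with $\langle X^\star,S^\star\rangle=0$ ([18, Theorem 2.2]; see also [13]).

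The following normal form is the linear case of Minty's parametrization [15].

**Lemma 2.1** *Every monotone set can be written in exactly one way as*

$$\mathcal M(Q,E)=\{(I+E+(\mathcal I+Q)Z,\ \ I-E+(\mathcal I-Q)Z):\ Z\in\mathcal S^n\}, \tag{2.2}$$

*where $E\in\mathcal S^n$ and $\|Q\|_2\le1$. Every set of this form is monotone. Moreover,*

$$\|E-F\|\le\|(X,S)-(I+F,I-F)\|\qquad\forall\,(X,S)\in\mathcal M(Q,E),\ F\in\mathcal S^n. \tag{2.3}$$

**Proof** The inequality $\langle dX,dS\rangle\ge0$ is equivalent to $\|dX-dS\|\le\|dX+dS\|$. Hence $Z=(X+S)/2-I$ is injective on a monotone set, and it is onto by dimension. Writing $(X-S)/2=E+QZ$ proves the first two claims. The difference on the right of (2.3) is $(Z+D,Z-D)$ with $D=E-F+QZ$. Its norm is at least $\|Z\|+\|D\|\ge\|E-F\|$. **QED**

We measure centrality by $\nu(\mathcal M)=\|E\|$. For a nonsingular matrix $G$ and $s>0$, define the scaling

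$$T_{G,s}(X,S)=(sGXG^T,\ sG^{-T}SG^{-1}). \tag{2.4}$$

It maps monotone sets to monotone sets, and $T_{G',s'}T_{G,s}=T_{G'G,s's}$. If $T_{G,s}\mathcal M=\mathcal M(Q,E)$, we call

$$(X,S)=T_{G,s}^{-1}(I+E,I-E)\in\mathcal M$$

the *point associated with* $(G,s)$. If $\|E\|<1$, then

$$X,S\succ0,\qquad\langle X,S\rangle=(n-\|E\|^2)/s^2\le n/s^2. \tag{2.5}$$

Our task is therefore to find, for a large $s$, a matrix $G$ that makes $\nu(T_{G,s}\mathcal M)$ small.

Let $h\ge1$ be an integer, let $\eta_h=(16n)^{-4h}$, and let $\|E\|\le1$. An *$h$-truncation* of $\mathcal M(Q,E)$ is a set $\mathcal M(Q',E')$ whose data are dyadic with $O(h\log n)$ bits and satisfy

$$\|Q'\|_2\le1,\qquad\|Q'-Q\|_2\le\eta_h,\qquad\|E'-E\|\le\eta_h. \tag{2.6}$$

One is obtained by computing $(1-\eta_h/2)Q$ and $E$ with error at most $\eta_h/2$. A truncation need not come from a QSDP, but it is a monotone set, which is all that we use. The next lemma shows that a scaling found for a truncation also works for the original set.

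**Lemma 2.2** *Let $\mathcal M'$ be an $h$-truncation of $\mathcal M$. Let $T=T_{G,2^h}$ with $\|G^{\pm1}\|_2^2\le(8n)^h$. If $\nu(T\mathcal M')\le1$, then*

$$\nu(T\mathcal M)\le\nu(T\mathcal M')+\frac1{32h}. \tag{2.7}$$

**Proof** Put $\chi=(16n)^h$, so that $\|T^{\pm1}\|_2\le\chi$ and $\eta_h=\chi^{-4}$. The set $T\mathcal M'$ contains a point $v=(I+F,I-F)$ with $\|F\|=\nu(T\mathcal M')$, and $\|v\|\le2\sqrt n$. The parameter $Z$ of $T^{-1}v\in\mathcal M'$ in (2.2) satisfies

$$1+\|Z\|\le1+\sqrt n+\sqrt{2n}\,\chi\le2\sqrt n\,\chi .$$

By (2.6), the point of $\mathcal M$ with the same parameter is within $\sqrt2\,\eta_h(1+\|Z\|)$ of $T^{-1}v$. So $T\mathcal M$ contains a point within $3\sqrt n\,\chi^{-2}\le1/(32h)$ of $v$. Now apply (2.3) to $T\mathcal M$. **QED**

We next record the cost of the arithmetic. Products, quotients and square roots of $p$-bit numbers take $O(p\log p)$ bit operations, by [8] and Newton iteration. Greatest common divisors and continued fractions take $O(p\log^2p)$ [23]. The following facts are standard, and (ii) is due to Demmel, Dumitriu and Holtz [4].

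**Lemma 2.3** *Consider dyadic matrices with $O(p)$ bits, $p\ge2$.*

*(i) A product of two matrices of order $k$ takes $O(k^{\omega+\zeta}p\log p)$ bit operations. For $1\le r\le n$, a product with dimensions $n^2,n^2,rn$, in any order, takes $O(n^{\vartheta+\zeta}\sqrt{r/n}\;p\log p)$.*

*(ii) If $M$ has order $k\le2^p$ and $\|M^{\pm1}\|_2\le2^p$, then $M^{-1}$ can be computed with error $2^{-p}$ in $O(k^{\omega+\zeta}p\log p)$ bit operations, on numbers of $O(p\log 2k)$ bits.*

*(iii) Let $M\in\mathcal S^n$ have $O(\log n)$ bits, and let $c$ be a constant. In $O(n^{4+\zeta})$ bit operations, on numbers of $O(\log n)$ bits, we can find numbers $\lambda_i$ and approximations with error $n^{-c}$ to orthonormal vectors $v_i$ such that $\|M-\sum_{i=1}^n\lambda_iv_iv_i^T\|\le n^{-c}$.*

**Proof** (i) The exponents do not change under field extension or under permutation of the three dimensions; see [3, Chapters 14 and 15]. So we may use a fixed recursive bilinear algorithm over $\mathbb Q$ and clear its denominators. This lengthens the numbers by $O(\log k)$ bits. For the second claim, apply the rectangular algorithm with $k=\lceil n/r\rceil$ to blocks of order $r^2$. The number of arithmetic operations is $O((n/r)^{\omega'}r^{2\omega}n^\zeta)$, and $(n/r)^{\omega'}r^{2\omega}\le n^\vartheta\sqrt{r/n}$ by (1.4).

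(ii) It suffices to invert $M^TM$. A symmetric matrix with spectrum in $[1/\chi,\chi]$ is inverted with error $\eta<1$ by a fixed number of products and two inversions of half the order, each with error $\eta(2k\chi)^{-O(1)}$. The two smaller matrices are the leading block and the computed Schur complement. Their spectra lie in $[1/(2\chi),2\chi]$. The recursion has depth $O(\log 2k)$, so $O(p\log 2k)$ bits suffice.

(iii) Use Jacobi's method with the largest off-diagonal entry as pivot. Each exact rotation multiplies the squared off-diagonal norm by at most $1-2/n^2$. Thus $O(n^2\log n)$ rotations suffice, and each takes $O(n^2)$ operations including the search. Round after every rotation. Exact rotations are isometries, so the rounding errors only add up. **QED**

A *parametrization of size $p$* of a monotone set is an affine bijection

$$z\mapsto(X_a+\mathcal Pz,\ S_a+\mathcal Rz)$$

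from an $N$-dimensional Euclidean space onto the set, with two properties. Its coefficients are fractions of $O(p)$-bit integers, and $\|(\mathcal Pz,\mathcal Rz)\|\ge2^{-O(p)}\|z\|$ for all $z$. We always take $p\ge\max\{2,\log n\}$.

**Lemma 2.4** *Let $\mathcal M$ be given by a parametrization of size $p$. Let $G$ and $s$ be dyadic with $O(p)$ bits, and let $\|G^{-1}\|_2,s^{-1}\le2^{O(p)}$. Then the data $(Q,E)$ of $T_{G,s}\mathcal M$, and the parameter $z$ of the point associated with $(G,s)$, can be computed with error $2^{-p}$ in $O(n^{2\omega+\zeta}p\log p)$ bit operations.*

**Proof** Compose the parametrization with $T_{G,s}$, and denote the new coefficients again by $X_a,S_a,\mathcal P,\mathcal R$. They have norm $2^{O(p)}$, and Lemma 2.3 computes them to any prescribed $O(p)$ bits. By monotonicity,

$$\|(\mathcal P+\mathcal R)z\|^2\ge\|\mathcal Pz\|^2+\|\mathcal Rz\|^2\ge2^{-O(p)}\|z\|^2 .$$

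The required quantities are

$$Q=(\mathcal P-\mathcal R)(\mathcal P+\mathcal R)^{-1},\qquad z=(\mathcal P+\mathcal R)^{-1}(2I-X_a-S_a),\qquad E=X_a+\mathcal Pz-I .$$

Every factor has norm $2^{O(p)}$, so errors are magnified by at most $2^{O(p)}$. Lemma 2.3 (i) and (ii) give the cost. **QED**

The set $\mathcal M_0$ has a parametrization of size $O(L)$. The Gram matrix $\Gamma=\mathcal A\mathcal A^*$ is integral and positive definite, so $\det\Gamma$ and $\|\Gamma^{\pm1}\|_2$ are at most $2^{O(L)}$. Compute $\Gamma^{-1}$ to $O(L)$ bits, recover its entries exactly by continued fractions, and take their least common denominator, which divides $\det\Gamma$. For $z\in\mathcal S^n$ put

$$\begin{aligned}y(z)&=\Gamma^{-1}\mathcal Az,\\ X(z)&=\mathcal A^*\Gamma^{-1}b+z-\mathcal A^*y(z),\\ S(z)&=C+\varphi(X(z))-\mathcal A^*y(z).\end{aligned} \tag{2.8}$$

The identity $dz=dX+\varphi(dX)-dS$ gives the required lower bound. The coefficients of (2.8) are found in $O(n^{2\omega+\zeta}L\log^2L)$ bit operations. For every dyadic $z$, the triple (2.8) is rational and satisfies the equations in (1.1)–(1.2) exactly.

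## 3 The recursive algorithm

The interior point iterations all take place in one subroutine, which doubles the scale $s$. We state its properties here and prove them in Section 4.

**Lemma 3.1** *Let $\mathcal M=\mathcal M(Q,E)$ be a monotone set with dyadic data of $O(\log n)$ bits and $\nu(\mathcal M)\le1/4$. Algorithm 4.2 returns a dyadic matrix $G$ with $O(\log n)$ bits such that*

$$\|G^{\pm1}\|_2^2\le8n,\qquad\nu(T_{G,2}\mathcal M)\le1/16 .$$

*It performs $O(\sqrt n)$ iterations on numbers of $(\log n)^{O(1)}$ bits and uses $O(n^{\vartheta+\zeta})$ bit operations.*

**Algorithm 3.2** *Given a power of two $h\ge1$ and a monotone set $\mathcal M=\mathcal M(Q,E)$ with dyadic data of $O(h\log n)$ bits.*

**Step 1** *If $h=1$, return the output of Algorithm 4.2. Otherwise set $k=h/2$.*

**Step 2** *Apply Algorithm 3.2 to $k$ and a $k$-truncation of $\mathcal M$. Call the result $G_1$.*

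**Step 3** *From the full data of $\mathcal M$, compute by Lemma 2.4 a $k$-truncation of $\mathcal M_1=T_{G_1,2^k}\mathcal M$.*

**Step 4** *Apply Algorithm 3.2 to $k$ and this truncation. Call the result $G_2$, and return the exact product $G=G_2G_1$.*

**Lemma 3.3** *If $\nu(\mathcal M)\le\frac18+\frac1{8h}$, then Algorithm 3.2 returns a dyadic matrix $G$ with $O(h\log n)$ bits such that*

$$\|G^{\pm1}\|_2^2\le(8n)^h,\qquad\nu(T_{G,2^h}\mathcal M)\le\frac18-\frac1{16h}. \tag{3.1}$$

*It calls Algorithm 4.2 exactly $h$ times, and its number of bit operations is*

$$O\big(n^{\vartheta+\zeta}h+n^{2\omega+\zeta}h\log^2(2h)\big). \tag{3.2}$$

**Proof** We use induction on $h$. The case $h=1$ is Lemma 3.1. Let $h=2k$. Since $\eta_k\le1/(16k)$, the truncation in Step 2 has

$$\nu\le\frac18+\frac1{16k}+\eta_k\le\frac18+\frac1{8k}.$$

So the induction hypothesis applies to it, and Lemma 2.2 gives

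$$\nu(\mathcal M_1)\le\frac18-\frac1{16k}+\frac1{32k}=\frac18-\frac1{16h}.$$

In particular $\nu(\mathcal M_1)\le\frac18+\frac1{16k}$, so the same argument applies to $\mathcal M_1$ and $G_2$. It gives the same bound for $T_{G_2,2^k}\mathcal M_1=T_{G,2^h}\mathcal M$.

The matrix $G$ is a product of $h$ outputs of Algorithm 4.2. This gives the bounds on its norm, its inverse and its length.

Formula (2.2) is a parametrization of $\mathcal M$ of size $O(h\log n)$. By Lemmas 2.3 and 2.4, the cost $B(h)$ therefore satisfies

$$B(h)\le2B(h/2)+O(n^{2\omega+\zeta}h\log(2h)),\qquad B(1)=O(n^{\vartheta+\zeta}),$$

which yields (3.2). **QED**

Now let $\mathcal M$ be any monotone set with $\nu(\mathcal M)\le1/8$, and let $G$ be the output of Algorithm 3.2 on an $h$-truncation of $\mathcal M$. Lemmas 3.3 and 2.2 show that

$$\nu(T_{G,2^h}\mathcal M)\le1/8. \tag{3.3}$$

For $X\succ0$ and $\mu>0$ we use the usual proximity measure

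$$\delta(X,S,\mu)=\|I-X^{1/2}SX^{1/2}/\mu\|. \tag{3.4}$$

It depends only on the eigenvalues of $XS/\mu$, and it vanishes when $XS=\mu I$.

**Theorem 3.4** *Let Assumption 1.1 hold. Suppose that a strictly feasible triple $(X^\circ,y^\circ,S^\circ)$ is given by integer numerators and a common denominator, all of absolute value at most $2^\tau$. Suppose that $\delta(X^\circ,S^\circ,\mu_0)\le1/10$ for $\mu_0=\langle X^\circ,S^\circ\rangle/n$, and that $\epsilon\le\langle X^\circ,S^\circ\rangle/2$. Then a deterministic algorithm finds a rational strictly feasible triple with $\langle X,S\rangle<\epsilon$. It performs*

$$O\big(\sqrt n\log(\langle X^\circ,S^\circ\rangle/\epsilon)\big)$$

*iterations, each on numbers of $(\log n)^{O(1)}$ bits. Its total cost, including all rescalings and the output, is $O(n^{\vartheta+\zeta}L\log^2L)$ bit operations.*

**Proof** Let $s_*=\mu_0^{-1/2}$, and let $G_*$ be the inverse of the Cholesky factor of $s_*X^\circ$. Then $T_{G_*,s_*}(X^\circ,S^\circ)=(I,S')$ with $\|S'-I\|\le1/10$.

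The number $\mu_0$ and the eigenvalues of $X^\circ$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Fraction-free elimination and $O(n)$ square roots give dyadic approximations $G_0,s_0$ of $G_*,s_*$ in $O(n^3)$ operations on $O(L)$-bit numbers. We take them so accurate that $T_{G_0,s_0}(X^\circ,S^\circ)$ is within $1/8$ of $(I,I)$ and $s_0\ge s_*/2$. By (2.3) with $F=0$, the set $\mathcal M=T_{G_0,s_0}\mathcal M_0$ has $\nu(\mathcal M)\le1/8$.

Let $h\ge1$ be the least power of two with $ns_0^{-2}4^{-h}\le\epsilon/2$. Then

$$h=O(\log(\langle X^\circ,S^\circ\rangle/\epsilon))=O(L).$$

Compute an $h$-truncation of $\mathcal M$ from (2.8) by Lemma 2.4, and apply Algorithm 3.2 to obtain $G$. By (3.3) and (2.5), the point of $\mathcal M_0$ associated with $(GG_0,2^hs_0)$ has gap at most $\epsilon/2$. By (3.1), the eigenvalues of both its matrices lie between $2^{-O(L\log n)}$ and $2^{O(L\log n)}$.

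Use Lemma 2.4 to approximate the parameter $z$ of this point to $O(L\log n)$ bits, and output (2.8) at the approximation. The equations hold exactly. With a large enough constant in the precision, both matrices stay positive definite and the gap stays below $\epsilon$. The bounds on the iterations and the cost follow from Lemmas 3.1, 3.3 and 2.4. **QED**

The starting point can be dispensed with. We add one artificial complementary pair, as is done for linear complementarity problems in [12].

**Theorem 3.5** *Let Assumption 1.1 hold. Let $\kappa\ge1$ be such that some strictly feasible triple satisfies $\kappa^{-1}I\preceq\bar X,\bar S\preceq\kappa I$, and put $L'=L+\log\kappa$. A deterministic algorithm, given only the data and $\epsilon$, finds a rational strictly feasible triple with $\langle X,S\rangle<\epsilon$. It performs $O(\sqrt nL')$ iterations on numbers of $(\log n)^{O(1)}$ bits and uses $O(n^{\vartheta+\zeta}L'\log^2L')$ bit operations in total.*

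**Proof** First suppose that $\kappa$ is known. Choose powers of two $\rho$ and $\gamma$, with $\log\rho$ and $\log(1/\gamma)$ of order $O(L')$, such that

$$\rho\ge3\big(2n\kappa^3+\|X(0)\|+\|S(0)\|+1\big),\qquad\gamma\le\frac{\epsilon}{10n\rho}.$$

Put $X_\gamma(z)=X(z)-\gamma I$ and $S_\gamma(z)=S(z)-\gamma I$. These pairs form the monotone set of a QSDP with changed $b$ and $C$. It contains $(\bar X-\gamma I,\bar S-\gamma I)$, and both of these matrices are $\succeq I/(2\kappa)$. Hence it contains a complementary pair $X^\star,S^\star\succeq0$, and (2.1) gives $tr X^\star+tr S^\star\le2n\kappa^3$.

Let $U=\rho I-X_\gamma(0)$ and $V=\rho I-S_\gamma(0)$. By the choice of $\rho$,

$$\tfrac23\rho I\preceq U,V\preceq2\rho I,\qquad X^\star-X_\gamma(0)\preceq U/2,\qquad S^\star-S_\gamma(0)\preceq V/2. \tag{3.5}$$

For $(z,\theta,w)\in\mathcal S^n\times\mathbb R\times\mathbb R^n$, define matrices of order $n+1$ by

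$$\hat X=\begin{pmatrix}(X_\gamma(z)+\theta U)/\rho&0\\0&\theta\end{pmatrix},\qquad \hat S=\begin{pmatrix}(S_\gamma(z)+\theta V)/\rho&w\\w^T&\xi\end{pmatrix}, \tag{3.6}$$

where

$$\xi=1+\rho^{-2}\big[(1-\theta)\langle U,V\rangle-\langle V,X(z)-X(0)\rangle-\langle U,S(z)-S(0)\rangle\big].$$

Expanding gives $\langle d\hat X,d\hat S\rangle=\rho^{-2}\langle dX,dS\rangle\ge0$. From $(d\hat X,d\hat S)$ we recover $d\theta$ and $dw$, then $dX$ and $dS$, and then $dz$, by maps of norm $2^{O(L')}$. So (3.6) is a parametrization of size $O(L')$ of a monotone set $\hat{\mathcal M}$. The parameter $(0,1,0)$ gives $(I,I)$, so $\nu(\hat{\mathcal M})=0$.

Let $h=O(L')$ be a power of two with $g:=(n+1)4^{-h}\le\gamma/(4\rho)$. Apply Algorithm 3.2 to an $h$-truncation of $\hat{\mathcal M}$, obtaining $G$. By (3.3) and (2.5), the point $(\hat X,\hat S)$ associated with $(G,2^h)$ is positive definite and has gap at most $g$. Let $(z,\theta,w)$ be its parameter.

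We compare this point with two others by (2.1). The pair $(X^\star,S^\star)$, with $\theta=0$ and $w=0$, gives a point of $\hat{\mathcal M}$ with $\xi\ge1$, by (3.5). That point is positive semi-definite and complementary, so $0<\theta\le g$. Comparison with $(I,I)$ gives $tr\hat X+tr\hat S\le n+1+g\le3n$.

Let $\hat X_1,\hat S_1$ be the leading blocks of order $n$. Since $X(z)=\rho\hat X_1-\theta U+\gamma I$, and similarly for $S(z)$, we obtain

$$\tfrac\gamma2I\preceq X(z)\preceq\rho\hat X_1+\gamma I,\qquad\tfrac\gamma2I\preceq S(z)\preceq\rho\hat S_1+\gamma I .$$

Therefore

$$\langle X(z),S(z)\rangle\le\rho^2g+3n\rho\gamma+n\gamma^2\le5n\rho\gamma\le\epsilon/2 .$$

We approximate $z$ and output (2.8) as in the proof of Theorem 3.4. The cost is bounded in the same way.

If $\kappa$ is not known, try $\log\kappa=\lceil L\rceil,2\lceil L\rceil,4\lceil L\rceil,\dots$. For every guess, $\hat{\mathcal M}$ is monotone and contains $(I,I)$, so the run obeys the cost bound for that guess. Test the gap and the positive definiteness of the output exactly. Fraction-free elimination does this in $O(n^3)$ operations on integers of $O(nL'\log n)$ bits. The test succeeds at the latest when the guess is valid, and the costs grow geometrically. **QED**

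## 4 The calculations of the search direction

It remains to prove Lemma 3.1. Throughout this section $\mathcal M=\mathcal M(Q,E)$ satisfies its hypotheses. A point of $\mathcal M$ is stored through its parameter $Z$ in (2.2), so rounding never takes it out of $\mathcal M$.

For $Y\succ0$, the search direction is $dX=(\mathcal I+Q)dZ$, $dS=(\mathcal I-Q)dZ$, where

$$\mathcal N_Y(dZ):=Y\,dX\,Y+dS=\mu X^{-1}-S. \tag{4.1}$$

This has the form of the Nesterov–Todd system in [18], with $Y^{-1}$ in place of the scaling matrix. Since $\langle dX,dS\rangle\ge0$,

$$\|Y^{1/2}dXY^{1/2}\|^2+\|Y^{-1/2}dSY^{-1/2}\|^2\le\|Y^{-1/2}\mathcal N_Y(dZ)Y^{-1/2}\|^2 .$$

Also $dZ=(dX+dS)/2$. Hence $\mathcal N_Y$ is nonsingular, and

$$\|Y^{\pm1}\|_2\le n^{O(1)}\quad\Longrightarrow\quad\|\mathcal N_Y^{\pm1}\|_2\le n^{O(1)}. \tag{4.2}$$

A rough scaling matrix is enough for progress.

**Lemma 4.1** *Let $(X,S)\in\mathcal M$, $X\succ0$ and $\delta=\delta(X,S,\mu)\le1/10$. Put $P=\sqrt\mu X^{-1}$, and suppose that $e^{-1/10}P\preceq Y\preceq e^{1/10}P$. Then the solution of (4.1) satisfies*

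$$\|X^{-1/2}dXX^{-1/2}\|\le1/8,\qquad\delta(X+dX,S+dS,\mu)\le0.46\,\delta .$$

**Proof** Put

$$U=X^{-1/2}dXX^{-1/2},\quad V=X^{1/2}dSX^{1/2}/\mu,\quad\bar Y=P^{-1/2}YP^{-1/2},\quad R=I-X^{1/2}SX^{1/2}/\mu .$$

Then $\bar YU\bar Y+V=R$ and $\langle U,V\rangle\ge0$. The self-adjoint operator $U\mapsto\bar YU\bar Y$ has its spectrum in $[e^{-1/5},e^{1/5}]$, and $e^{1/5}<1.222$. Taking the inner product with $U$ gives $u:=\|U\|\le1.222\,\delta\le0.1222$. Moreover $D=\bar YU\bar Y-U$ has $\|D\|\le0.222\,u$.

In these coordinates the new pair is $(I+U,\ I-U-D)$. Its proximity is

$$\|U^2+(I+U)^{1/2}D(I+U)^{1/2}\|\le u^2+0.222(1+u)u\le0.372\,u\le0.46\,\delta .$$

**QED**

Let $K$ be the least power of two with $K\ge1000\sqrt n$. Put

$$\sigma_t=1-\frac t{2K},\qquad\beta=\frac1{20(1+\log_2K)},\qquad a_t=2\beta(1+\pi(t)),$$

where $\pi(t)$ is the number of ones in the binary expansion of $t$. Then $a_t\le1/10$ for $0\le t<K$. For $t\ge1$, let $t'=t-2^j$, where $2^j$ is the largest power of two dividing $t$. Then $a_t=a_{t'}+2\beta$.

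Below, $(X_t,S_t)$ is the point with parameter $Z_t$, and $P_t=\sigma_tX_t^{-1}$. To *approximate* means to compute a dyadic value with $O(\log n)$ bits and error at most $n^{-c}$, for a sufficiently large constant $c$.

**Algorithm 4.2** *Set $Z_0=0$ and let $Y_0$ be a symmetric approximation of $P_0$. For $t=0,\dots,K-1$ do Steps 1–3, and then do Step 4.*

**Step 1** *If $t\ge1$, approximate $P_t^{-1/2}Y_{t'}P_t^{-1/2}$ by $\sum_i\lambda_iv_iv_i^T$ as in Lemma 2.3 (iii). Let $J$ be the set of $i$ for which $|\ln\lambda_i|$, computed with error at most $\beta/4$, exceeds $a_{t'}+3\beta/2$. Let $u_i$ approximate $P_t^{1/2}v_i$, and set, without rounding,*

$$Y_t=Y_{t'}+\sum_{i\in J}(1-\lambda_i)u_iu_i^T. \tag{4.3}$$

**Step 2** *Compute and store $\mathcal N_{Y_t}^{-1}$, working with $O(\log^2n)$ bits. Use Lemma 2.3 (ii) if $t=0$, and formula (4.7) below if $t\ge1$.*

**Step 3** *Approximate the solution $dZ$ of (4.1) for $(X,S,\mu,Y)=(X_t,S_t,\sigma_t^2,Y_t)$, and add it to $Z_t$ to get $Z_{t+1}$.*

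**Step 4** *Return an approximation $G$ of $(2X_K)^{-1/2}$.*

**Proof of Lemma 3.1** Write $\delta_t=\delta(X_t,S_t,\sigma_t^2)$. We show by induction on $t$ that

$$X_t\succ0,\qquad\delta_t\le1/10,\qquad e^{-a_t}P_t\preceq Y_t\preceq e^{a_t}P_t, \tag{4.4}$$

where the last relation is needed only for $t<K$. It holds at $t=0$, since $(X_0,S_0)=(I+E,I-E)$ and $\delta_0=\|E^2\|\le1/16$.

*Conditioning.* The first two relations in (4.4) imply $\langle X_t,S_t\rangle\le1.1n$ and $S_t\succeq0.9\sigma_t^2X_t^{-1}$. Since $X_0,S_0\succeq\frac34I$, inequality (2.1) gives $trX_t+trS_t\le3n$. Using $\sigma_t\ge1/2$, we obtain

$$\frac1{14n}I\preceq X_t\preceq3nI,\qquad0\prec S_t\preceq3nI. \tag{4.5}$$

Thus $X_t$, $P_t$, $Y_t$ and their inverses have norm $n^{O(1)}$. By (4.2), so have $\mathcal N_{Y_t}$ and its inverse. The inverses and square roots of order $n$ in Steps 1, 3 and 4 can therefore be approximated by Lemma 2.3 (iii). Each of these steps magnifies errors by at most $n^{O(1)}$, with an exponent independent of $c$. The accuracy of Step 2 is checked below.

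*The iterates.* Lemma 4.1 applies to the exact direction. For large $c$, the error in Step 3 changes the new proximity, and the scaled step $X_t^{-1/2}dXX_t^{-1/2}$, by at most $0.001$. Hence $X_{t+1}\succ0$. Since $\sigma_t^2/\sigma_{t+1}^2\le1+3/K$,

$$\delta_{t+1}\le(1+3/K)(0.46\,\delta_t+0.001)+3\sqrt n/K\le\delta_t/2+0.005 .$$

This proves $\delta_{t+1}\le1/10$, and in the end $\delta_K\le0.02$.

*The scaling matrices.* The function $d(P,P')=\|\ln(P^{-1/2}P'P^{-1/2})\|$ is a metric on the positive definite matrices [2, Chapter 6]. The scaled step has norm at most $0.126$, and $\sqrt n\ln(\sigma_t/\sigma_{t+1})\le0.001$. Hence $d(P_t,P_{t+1})\le1$, and so $d(P_t,P_{t'})\le2^j$ when $t-t'=2^j$.

It follows that at most $4^j/\beta^2$ eigenvalues of $P_t^{-1/2}P_{t'}P_t^{-1/2}$ lie outside $[e^{-\beta},e^\beta]$. By (4.4) at $t'$ and the Courant–Fischer theorem, at most that many eigenvalues $\lambda$ of $P_t^{-1/2}Y_{t'}P_t^{-1/2}$ have $|\ln\lambda|>a_{t'}+\beta$.

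Every $i\in J$ has $|\ln\lambda_i|>a_{t'}+5\beta/4$, and every $i\notin J$ has $|\ln\lambda_i|\le a_{t'}+7\beta/4$. Up to errors $n^{O(1)-c}$, the update (4.3) replaces the $\lambda_i$ with $i\in J$ by 1 and leaves the others unchanged. The margins $\beta/4$ absorb these errors and those of the spectral decomposition. We obtain the last relation in (4.4), and also

$$r:=|J|\le\min\{n,\ 4^j/\beta^2\}. \tag{4.6}$$

All terms in (4.3) lie on one fixed dyadic grid, so $Y_t$ has $O(\log n)$ bits.

*The inverses.* If $r=0$, we copy the stored inverse. Otherwise write $Y_t-Y_{t'}=UDU^T$, where $U$ has the columns $u_i$, $i\in J$, and $D$ is diagonal. With $\bar Y=(Y_t+Y_{t'})/2$, every $H\in\mathcal S^n$ satisfies

$$Y_tHY_t-Y_{t'}HY_{t'}=UD(U^TH)\bar Y+\big(UD(U^TH)\bar Y\big)^T .$$

Hence $\mathcal N_{Y_t}=\mathcal N_{Y_{t'}}+\mathcal B\mathcal C$, where

$$\mathcal C(Z)=U^T\big((\mathcal I+Q)Z\big)\in\mathbb R^{r\times n},\qquad\mathcal B(F)=UDF\bar Y+(UDF\bar Y)^T .$$

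With $\mathcal H=\mathcal N_{Y_{t'}}^{-1}$, the Sherman–Morrison–Woodbury formula reads

$$\mathcal N_{Y_t}^{-1}=\mathcal H-\mathcal H\mathcal B\,(\mathcal I+\mathcal C\mathcal H\mathcal B)^{-1}\,\mathcal C\mathcal H. \tag{4.7}$$

The inner inverse exists and equals $\mathcal I-\mathcal C\mathcal N_{Y_t}^{-1}\mathcal B$. So every factor in (4.7) has norm $n^{O(1)}$. One use of (4.7) therefore magnifies a sufficiently small error in $\mathcal H$, and the rounding errors, by at most $n^{O(1)}$. The chain $t,t',t'',\dots,0$ has at most $\log_2K$ links. Thus $O(\log^2n)$ bits give every inverse with the accuracy that Step 3 needs. This completes the induction.

*The output.* For $G_*=(2X_K)^{-1/2}$ we have

$$T_{G_*,2}(X_K,S_K)=(I,\ 4X_K^{1/2}S_KX_K^{1/2}).$$

Since $\sigma_K^2=1/4$, this point is within $\delta_K\le0.02$ of $(I,I)$. By (4.5), $\|G_*^{\pm1}\|_2^2\le7n$. For large $c$ the approximation $G$ satisfies $\|G^{\pm1}\|_2^2\le8n$, and (2.3) gives $\nu(T_{G,2}\mathcal M)\le1/16$.

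*The cost.* All numbers have $(\log n)^{O(1)}$ bits. Apart from the inversion at $t=0$ and the uses of (4.7), an iteration takes $O(n^{4+\zeta})$ bit operations. The total for this part is $O(n^{4.5+\zeta})$, and $\vartheta\ge4.5$ because $\omega'\ge4$. The first inverse takes $O(n^{2\omega+\zeta})$.

In (4.7), each entry of $\mathcal B$ takes $O(1)$ multiplications. Forming $\mathcal C$ and evaluating the formula take a fixed number of products with dimensions at most $n^2,n^2,rn$, and one inversion of order $rn$. By Lemma 2.3 these cost $O(n^{\vartheta+\zeta}\sqrt{r/n})$. There are $K/2^{j+1}$ indices $t<K$ with $t-t'=2^j$. By (4.6), all the updates together cost

$$\sum_{j<\log_2K}\frac K{2^{j+1}}\cdot O\Big(n^{\vartheta+\zeta}\frac{2^j}{\beta\sqrt n}\Big)=O(n^{\vartheta+\zeta}\log^2n).$$

Since $\zeta>0$ is arbitrary, the lemma follows. **QED**

## 5 Conclusion

A strictly feasible convex QSDP with integer data and independent constraints can be solved in a number of bit operations that is polynomial in $n$ and nearly linear in $L+\log\kappa$. When a rational starting point near the central path is given, the term $\log\kappa$ disappears and the iteration bound of Nie and Yuan is retained. The precision of the iterations depends on neither $\epsilon$ nor the data. Long numbers occur only in the initial and final computations and in the rescalings, where each doubling of the length halves the number of rescalings.

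We have not reduced the number of iterations, and we have not used special structure in $\varphi$ or $\mathcal A$. For linear SDP with few constraints, the real arithmetic algorithms of [24] and [25] have a smaller exponent of $n$. We do not know whether those exponents can be combined with a bit complexity nearly linear in $\log(1/\epsilon)$.

## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More asymmetry yields faster matrix multiplication, *Proc. SODA*, 2025.

[2] R. Bhatia, *Positive Definite Matrices* (Princeton University Press, Princeton, 2007).

[3] P. Bürgisser, M. Clausen and M.A. Shokrollahi, *Algebraic Complexity Theory* (Springer, Berlin, 1997).

[4] J. Demmel, I. Dumitriu and O. Holtz, Fast linear algebra is stable, *Numer. Math.* 108(2007) 59-91.

[5] M. Ghadiri, R. Peng and S. Vempala, The bit complexity of efficient continuous optimization, *Proc. FOCS*, 2023.

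[6] A.M. Gleixner, D.E. Steffy and K. Wolter, Iterative refinement for linear programming, *INFORMS J. Comput.* 28(2016) 449-464.

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[8] D. Harvey and J. van der Hoeven, Integer multiplication in time $O(n\log n)$, *Ann. of Math.* 193(2021) 563-617.

[9] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, Solving SDP faster: a robust IPM framework and efficient implementation, *Proc. FOCS*, 2022.

[10] H. Jiang, T. Kathuria, Y.T. Lee, S. Padmanabhan and Z. Song, A faster interior point method for semidefinite programming, *Proc. FOCS*, 2020.

[11] E. de Klerk and F. Vallentin, On the Turing model complexity of interior point methods for semidefinite programming, *SIAM J. Opt.* 26(2016) 1944-1961.

[12] M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Prog.* 44(1989) 1-26.

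[13] M. Kojima, S. Shindoh and S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, *SIAM J. Opt.* 7(1997) 86-125.

[14] Y.T. Lee and S. Vempala, Tutorial on the robust interior point method, arXiv:2108.04734, 2021.

[15] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29(1962) 341-346.

[16] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080, 2026.

[17] M. Mohammadisiahroudi, B. Augustino, P. Sampourmahani and T. Terlaky, Quantum computing inspired iterative refinement for semidefinite optimization, preprint, 2023.

[18] J.-W. Nie and Y.-X. Yuan, A potential reduction algorithm for an extended SDP problem, Report ICM-99-011, Chinese Academy of Sciences, 1999.

[19] A. Novocin, D. Stehlé and G. Villard, An LLL-reduction algorithm with quasi-linear time complexity, *Proc. STOC*, 2011.

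[20] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

[21] F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones, *SIAM J. Opt.* 33(2023) 1006-1034.

[22] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, *SIAM J. Comput.* 21(1992) 1008-1025.

[23] A. Schönhage, Schnelle Berechnung von Kettenbruchentwicklungen, *Acta Informatica* 1(1971) 139-144.

[24] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757, 2026.

[25] Z. Song and R. Zhang, Semidefinite programming faster than $n^{3.5}$, arXiv:2612.33657, 2026.

[26] K.C. Toh, An inexact primal-dual path following algorithm for convex quadratic SDP, *Math. Prog.* 112(2008) 221-254.
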